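# A Short Proof of the Global Convergence of Decomposition Methods for Support Vector Machines

Claude

*Autonomous unpublished manuscript*

***Abstract*—Takahashi and Nishi showed that a decomposition method for training a support vector machine terminates if every working set contains a $(\tau,\epsilon)$-violating pair. We prove this theorem, under the same hypotheses, by comparing each new iterate with a trial point at a fixed distance from the old one. The proof consists of a feasibility check and one expansion of the objective function, and it gives an explicit bound on the number of iterations. We also show that the margin $\epsilon$ cannot be dropped, and we correct a companion theorem in which violating pairs are selected only intermittently.**

***Index Terms*—Support vector machines, decomposition method, violating pair, finite termination, iteration bound**

## I. Introduction

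Training a support vector machine (SVM) amounts to solving a convex quadratic programming (QP) problem with one variable per sample. When the Hessian is too large to store, one uses a decomposition method, which repeatedly optimizes over a small *working set* of at most $q$ variables. Sequential minimal optimization (SMO) [1], where $q=2$, and SVM$^{\rm light}$ [2] are the standard examples.

Many convergence results restrict either $q$ or the subproblems. For $q=2$, termination is due to Keerthi and Gilbert [3], whose argument was completed in [4]. López and Dorronsoro [5] later gave a simple convergence proof for SMO. For larger $q$, Lin [6] assumed that the principal submatrices of the Hessian of order at most $q$ are positive definite, while Palagi and Sciandrone [7] added a proximal term to the subproblem.

Takahashi and Nishi [8] avoided such restrictions by using two tolerances: $\tau$ for the gradient and $\epsilon$ for the distance to the bounds. Their main result [8, Theorems 2 and 3] covers every $q$, every positive semi-definite Hessian, and every selection rule that includes a violating pair. Its proof represents the algorithm by a point-to-set map, establishes closedness and descent through seven lemmas, and invokes Zangwill's global convergence theorem [9]. A further closedness argument then gives termination.

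The work closest to ours measures the progress of a single iteration. Hush and Scovel [10], and later List and Simon [11], bounded this progress from below by the gain along one feasible direction, and obtained convergence rates for "rate certifying" working sets. Bordes *et al.* [12, Appendix] used two tolerances, playing the same roles as $\tau$ and $\epsilon$, to obtain finite convergence of methods that search along one direction at a time. The comparison with one direction is taken from this literature. The quadratic estimate we use is the usual descent lemma for constant step sizes [13].

In this paper we reduce that approach to what the theorem of [8] needs. One could derive the theorem from the known estimates for an exact line search, which means solving a one-dimensional problem and distinguishing whether its solution is clipped by a bound. Even this is unnecessary, because one step length, fixed in advance, works for every violating pair at every point. The resulting proof has no line search, case distinction, limit or compactness argument. It uses no optimality condition for the subproblem and no external theorem. Compared with the line search estimates, it is a streamlining rather than a new principle. Compared with [8], it replaces the entire analysis.

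Section II states the problem and the algorithm. The complete proof is in Section III-A, and the rest of Section III examines weaker hypotheses. Section IV treats SMO and SVM$^{\rm light}$, and Section V concludes.

## II. Decomposition Method

### A. SVM Dual Problem

We keep the notation of [8]. Let $\boldsymbol p_1,\dots,\boldsymbol p_l$ be patterns with labels $d_i\in\{1,-1\}$, and let $K$ be a kernel for which the symmetric matrix $\boldsymbol Q=[q_{ij}]$, $q_{ij}=d_id_jK(\boldsymbol p_i,\boldsymbol p_j)$, is positive semi-definite. Fix $C>0$. We write $\boldsymbol 1$ for the all-ones vector and $\boldsymbol e_i$ for the $i$-th unit vector.

*Problem 1:* Minimize
$$W(\boldsymbol\alpha)=\tfrac12\boldsymbol\alpha^T\boldsymbol Q\boldsymbol\alpha-\boldsymbol 1^T\boldsymbol\alpha$$
over $S=\{\boldsymbol\alpha\in[0,C]^l \mid \sum_i d_i\alpha_i=0\}$.

Since the quadratic term is nonnegative, $W\ge -lC$ on $S$.

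### B. Optimality Condition

Let $\tau>0$ and $\epsilon\in(0,C/2)$. For $\boldsymbol\alpha\in S$, put $F_i(\boldsymbol\alpha)=d_i\,\partial W(\boldsymbol\alpha)/\partial\alpha_i$ and
$$
\begin{aligned}
I^\epsilon_{\rm up}(\boldsymbol\alpha)&=\{i\mid \alpha_i\le C-\epsilon,\ d_i=1\}\cup\{i\mid \alpha_i\ge\epsilon,\ d_i=-1\},\\
I^\epsilon_{\rm low}(\boldsymbol\alpha)&=\{i\mid \alpha_i\le C-\epsilon,\ d_i=-1\}\cup\{i\mid \alpha_i\ge\epsilon,\ d_i=1\}.
\end{aligned}
$$
A pair $(i,j)$ is *$(\tau,\epsilon)$-violating* at $\boldsymbol\alpha$ if $i\in I^\epsilon_{\rm up}(\boldsymbol\alpha)$, $j\in I^\epsilon_{\rm low}(\boldsymbol\alpha)$ and $F_i(\boldsymbol\alpha)\le F_j(\boldsymbol\alpha)-\tau$. Equivalently,
$$\alpha_i+\epsilon d_i\in[0,C],\qquad \alpha_j-\epsilon d_j\in[0,C],\qquad F_i(\boldsymbol\alpha)-F_j(\boldsymbol\alpha)\le-\tau. \tag{1}$$
The points of $S$ with no such pair form the set $\Omega^{(\tau,\epsilon)}$ of *$(\tau,\epsilon)$-optimal solutions*.

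### C. Algorithm

*Algorithm 1:* Start from $\boldsymbol\alpha(0)=\boldsymbol 0$ and do the following for $k=0,1,2,\dots$

1) Stop if $\boldsymbol\alpha(k)\in\Omega^{(\tau,\epsilon)}$.
2) Choose a working set $L_B(k)\subseteq\{1,\dots,l\}$ with at most $q$ elements.
3) Let $\boldsymbol\alpha(k+1)$ be any minimizer of $W$ among the points of $S$ that agree with $\boldsymbol\alpha(k)$ outside $L_B(k)$.

The minimization in Step 3) is called the *subproblem*. The point $\boldsymbol\alpha(k)$ is feasible for it, so $W$ never increases. As in [8, Eq. (11)], the sequence is regarded as constant once the algorithm has stopped.

## III. Global Convergence Analysis

### A. Convergence Proof

Let $M=\max_{i,j}|q_{ij}|$ and $t=(1/\epsilon+4M/\tau)^{-1}$. Then $0<t\le\epsilon$ and $4Mt\le\tau$.

*Lemma 1:* If $L_B(k)$ contains a $(\tau,\epsilon)$-violating pair at $\boldsymbol\alpha(k)$, then iteration $k$ lowers $W$ by at least $t\tau/2$.

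*Proof:* Let $(i,j)$ be the pair, and note that $i\ne j$ because $\tau>0$. Write $\boldsymbol\alpha=\boldsymbol\alpha(k)$ and $\boldsymbol u=d_i\boldsymbol e_i-d_j\boldsymbol e_j$. The point $\boldsymbol\alpha+t\boldsymbol u$ is feasible for the subproblem: only coordinates $i$ and $j$ move, they stay in $[0,C]$ by (1) and $t\le\epsilon$, and $\sum_r d_ru_r=0$. Hence
$$
\begin{aligned}
W(\boldsymbol\alpha(k+1))-W(\boldsymbol\alpha)&\le W(\boldsymbol\alpha+t\boldsymbol u)-W(\boldsymbol\alpha)\\
&=t\,\bigl(F_i(\boldsymbol\alpha)-F_j(\boldsymbol\alpha)\bigr)+\tfrac12t^2\,\boldsymbol u^T\boldsymbol Q\boldsymbol u\\
&\le -t\tau+2Mt^2\ \le\ -t\tau/2. \qquad\blacksquare
\end{aligned}
$$

The next statement contains both Theorem 2 and Theorem 3 of [8].

*Theorem 1:* Suppose that in every iteration $L_B(k)$ contains a $(\tau,\epsilon)$-violating pair at $\boldsymbol\alpha(k)$. Then Algorithm 1 stops at a point of $\Omega^{(\tau,\epsilon)}$ after at most
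$$N=\frac{2lC}{\tau}\left(\frac1\epsilon+\frac{4M}{\tau}\right)$$
iterations. In particular, every subsequence of $\{\boldsymbol\alpha(k)\}_{k=0}^\infty$ converges to that point.

*Proof:* Since $W(\boldsymbol 0)=0$, Lemma 1 gives $-lC\le W(\boldsymbol\alpha(n))\le -nt\tau/2$ after $n$ iterations. Thus $n\le 2lC/(t\tau)=N$. The algorithm therefore stops, and it can do so only in $\Omega^{(\tau,\epsilon)}$. ■

This completes the proof of the main theorem. Nothing below is needed for it.

*Remark 1:* Positive semi-definiteness served only to bound $W$ from below. For any symmetric $\boldsymbol Q$ we have $W\ge-lC-Ml^2C^2/2$ on $S$. Termination therefore also holds for indefinite kernels, if Step 3) returns a global minimizer.

*Remark 2:* If each subproblem is solved only well enough to obtain a fixed fraction $\theta>0$ of its optimal decrease, the same proof gives the bound $N/\theta$. Strict decrease alone, as proposed in [8, Remark 2], is not sufficient. Take $l=2$, $C=1$, $(d_1,d_2)=(1,-1)$ and all $q_{ij}=1$. Let $\boldsymbol\alpha(k)=[a_k,a_k]^T$ with $0=a_0<a_1<\dots<1/4$. Then $W=2a_k^2-2a_k$ decreases strictly, but $F_2-F_1=2-4a_k>1$, so $(1,2)$ remains $(\tau,\epsilon)$-violating for $\tau\le1$.

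### B. Role of the Margin $\epsilon$

Lemma 1 relies on the room $\epsilon$ in (1). Let $I_{\rm up}$ and $I_{\rm low}$ be the usual index sets, defined with $\alpha_i<C$ and $\alpha_i>0$ in place of $\alpha_i\le C-\epsilon$ and $\alpha_i\ge\epsilon$. The usual stopping test is
$$\max_{j\in I_{\rm low}(\boldsymbol\alpha)}F_j(\boldsymbol\alpha)-\min_{i\in I_{\rm up}(\boldsymbol\alpha)}F_i(\boldsymbol\alpha)\le\tau. \tag{2}$$
For $q=2$, termination holds with this test whenever each working set violates it [3], [4]. It is noted in [8, Remark 3] that the proof given there does not extend to (2). For $q=3$ the statement itself fails, even if every working set contains a *maximal violating pair*, that is, a pair attaining the left-hand side of (2).

*Example 1:* Take $C=1$, the kernel $K(p,p')=pp'$, patterns $(3,-3,1,-1)$ and labels $(1,-1,1,-1)$. Put $w=3\alpha_1+3\alpha_2+\alpha_3+\alpha_4$. On $S$ we have $\alpha_1-\alpha_4=\alpha_2-\alpha_3$, and so
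$$W+\tfrac18=\tfrac12\left(w-\tfrac12\right)^2+\alpha_1-\alpha_4=\tfrac12\left(w-\tfrac12\right)^2+\alpha_2-\alpha_3. \tag{3}$$
Let $L_B(k)=\{1,2,4\}$ for even $k$ and $L_B(k)=\{1,2,3\}$ for odd $k$. With $\delta_k=2^{-k-2}$, the iterates for $k\ge1$ are
$$\boldsymbol\alpha(k)=\begin{cases}[\,\delta_k,\ 0,\ \tfrac14-2\delta_k,\ \tfrac14-\delta_k\,]^T,& k\text{ odd},\\[2pt] [\,0,\ \delta_k,\ \tfrac14-\delta_k,\ \tfrac14-2\delta_k\,]^T,& k\text{ even}.\end{cases}$$
Indeed, each of these points lies in $S$, preserves the fixed coordinate of its predecessor, and has $w=1/2$. It has $\alpha_2=0$ if $\alpha_3$ was fixed, and $\alpha_1=0$ if $\alpha_4$ was fixed. By (3) it is the unique solution of the subproblem.

For $k\ge1$ we have $(F_1,\dots,F_4)=(\frac12,-\frac12,-\frac12,\frac12)$. The working set contains the maximal violating pair $(3,1)$ for odd $k$ and $(2,4)$ for even $k\ge2$, each with gap $1$. For $k=0$ it contains the maximal violating pair $(1,4)$, with gap $2$. Hence (2) is never met if $\tau<1$. The iterates converge to $[0,0,\frac14,\frac14]^T$, where $W=-3/8$, although $W=-1/2$ at the feasible point $[0,0,\frac12,\frac12]^T$.

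### C. Intermittent Selection of Violating Pairs

Suppose that, among any $m$ consecutive iterations, at least one selects a pair that is $(\tau,\epsilon)$-violating at the time of selection. Since $W$ never increases, Lemma 1 shows that the algorithm stops after fewer than $m(N+1)$ iterations.

Theorem 4 of [8] asserts termination under a different hypothesis, in which the pair may be selected with a delay:

**(D)** There is an $m$ such that, for every $k$, some pair that is $(\tau,\epsilon)$-violating at $\boldsymbol\alpha(k)$ lies in one of $L_B(k),\dots,L_B(k+m-1)$.

When subproblems have several solutions, (D) alone is not enough.

*Example 2:* Take $C=1/4$, $\tau\le1$ and $K(p,p')=pp'$, with patterns and labels both equal to $(1,1,-1,-1)$. All $q_{ij}$ equal $1$, so $W$ depends only on $\boldsymbol 1^T\boldsymbol\alpha$. Put $\boldsymbol a=[C,0,C,0]^T$ and $\boldsymbol b=[0,C,C,0]^T$. The pair $(1,3)$ is violating at $\boldsymbol 0$, and $L_B(0)=\{1,3\}$ gives $\boldsymbol\alpha(1)=\boldsymbol a$. The algorithm can then repeat the cycle
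$$\boldsymbol a\xrightarrow{\{1,2\}}\boldsymbol b\xrightarrow{\{2,4\}}\boldsymbol b\xrightarrow{\{1,2\}}\boldsymbol a\xrightarrow{\{1,4\}}\boldsymbol a,$$
because $W$ is constant in the subproblems on $\{1,2\}$, and each of the other two has only one feasible point. At both points $(F_1,\dots,F_4)=(-\frac12,-\frac12,\frac12,\frac12)$. So $(2,4)$ is $(\tau,\epsilon)$-violating at $\boldsymbol a$, and $(1,4)$ is $(\tau,\epsilon)$-violating at $\boldsymbol b$. Thus (D) holds with $m=4$, yet the algorithm never stops.

A rule for breaking ties restores the result. To show this we use Hoffman's bound [14], a standard tool for descent methods without strong convexity (see, e.g., [15]). It states that for each matrix $\boldsymbol A$ there is a constant $H$ such that
$$\operatorname{dist}\bigl(\boldsymbol x,\{\boldsymbol y\mid\boldsymbol A\boldsymbol y\le\boldsymbol c\}\bigr)\le H\,\|(\boldsymbol A\boldsymbol x-\boldsymbol c)_+\|$$
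for all $\boldsymbol x$ and all $\boldsymbol c$ for which the polyhedron is nonempty.

*Theorem 2:* Assume (D), and assume that Step 3) returns the minimizer nearest to $\boldsymbol\alpha(k)$, as it automatically does when the minimizer is unique. Then Algorithm 1 stops after finitely many iterations.

*Proof:* Suppose it does not, and put $\boldsymbol s_k=\boldsymbol\alpha(k)-\boldsymbol\alpha(k+1)$. The values $W(\boldsymbol\alpha(k))$ converge, so
$$W(\boldsymbol\alpha(k))-W(\boldsymbol\alpha(k+1))=(\boldsymbol Q\boldsymbol\alpha(k+1)-\boldsymbol 1)^T\boldsymbol s_k+\tfrac12\boldsymbol s_k^T\boldsymbol Q\boldsymbol s_k\to0 .$$
The first term is nonnegative by the optimality of $\boldsymbol\alpha(k+1)$, and the second by semi-definiteness. Hence both tend to zero. The second gives $\boldsymbol Q\boldsymbol s_k\to\boldsymbol 0$, and, since $S$ is bounded, the first then gives $\boldsymbol 1^T\boldsymbol s_k\to0$.

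Let $P_k$ be the set of feasible points $\boldsymbol y$ of the $k$-th subproblem with $\boldsymbol Q\boldsymbol y=\boldsymbol Q\boldsymbol\alpha(k+1)$ and $\boldsymbol 1^T\boldsymbol y=\boldsymbol 1^T\boldsymbol\alpha(k+1)$. This polyhedron contains $\boldsymbol\alpha(k+1)$ and $W$ is constant on it, so all its points are minimizers. Its coefficient matrix depends only on $L_B(k)$, for which there are finitely many choices. Therefore, with one constant $H$ for all $k$,
$$\|\boldsymbol s_k\|\le\operatorname{dist}(\boldsymbol\alpha(k),P_k)\le H\bigl(\|\boldsymbol Q\boldsymbol s_k\|+|\boldsymbol 1^T\boldsymbol s_k|\bigr)\to0 .$$

The functions $F_i$ are affine. So, for all large $k$, a pair that is $(\tau,\epsilon)$-violating at $\boldsymbol\alpha(k)$ is $(\tau/2,\epsilon/2)$-violating at each of $\boldsymbol\alpha(k),\dots,\boldsymbol\alpha(k+m-1)$. Lemma 1 does not involve the stopping test, so it applies with these halved tolerances. By (D), infinitely many iterations then lower $W$ by a fixed positive amount, which contradicts $W\ge-lC$. ■

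## IV. Application to Existing Learning Algorithms

We consider the two algorithms in the form studied in [8, Section V], with the index sets $I^\epsilon_{\rm up}$ and $I^\epsilon_{\rm low}$ and the stopping test of Algorithm 1.

### A. Generalized SMO Algorithm

Here the working set is itself a $(\tau,\epsilon)$-violating pair. By Theorem 1 there are at most $N$ iterations, however the pair is chosen.

### B. SVM$^{\rm light}$

Here the working set includes an index $i$ minimizing $F_i$ over $I^\epsilon_{\rm up}$ and an index $j$ maximizing $F_j$ over $I^\epsilon_{\rm low}$. If any pair is $(\tau,\epsilon)$-violating, then so is $(i,j)$. The bound $N$ therefore holds for every even $q$.

## V. Concluding Remarks

A $(\tau,\epsilon)$-violating pair supplies a direction with slope at most $-\tau$ and room at least $\epsilon$. A fixed step in this direction lowers the objective by a fixed amount, and the subproblem does at least as well. This proves the theorem of Takahashi and Nishi in full, with an iteration bound that does not depend on the size of the working set, its other members, or the choice among minimizers. The examples show that the margin $\epsilon$ cannot be removed in general, and that delayed selection requires some control over ties.
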